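# The Exact Cascade-Length Exponent of Fixed-Dimensional Cascading Bandits with Heterogeneous Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi, Lee and Oh showed that the regret of contextual cascading logistic bandits is at most $b^K\sqrt T$, up to polynomial factors in the cascade length $K$, the dimension and $\log T$. Here $b$ is the largest non-click probability, and all users share one parameter. We determine how much of this decay survives when each user draws a hidden parameter independently from an unknown distribution. For a fixed dimension $d\ge2$ and non-click probabilities in a fixed interval $[a,b]$, the minimax regret is
$$\min_{b\le r\le\sqrt b} r^K\,T^{1-\omega(r)/2}$$
up to factors $e^{o(K)}\,\mathrm{polylog}\,T$, where $\omega$ is an explicit ratio of elliptic integrals. Beyond an explicit horizon $e^{\tau_cK}$ the rate is $b^{K/2}\sqrt T$, so half of the exponent is lost, however narrow the interval. The lower bound needs only two distinct feature vectors.

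## 1 Introduction

In a cascading bandit, an agent displays $K$ items and a user reads them in order until the first click. The agent earns a reward if a click occurs. The model has been studied without features [9, 19], with linear features [10, 19] and with logistic features [6, 13].

Choi, Lee and Oh [5] proved that long cascades make the regret exponentially small. The leading term of their bound is $\tilde O(\min\{K\bar p^{K-1},1\}d\sqrt T)$, where $\bar p$ is the largest non-click probability. Their algorithm moves uncertain items to the top, following [6], and uses the feedback there to evaluate the whole list. This relies on independent clicks, an assumption they list among their limitations.

A basic source of dependence is that users differ in ways the features do not record. A user who has skipped ten items is then more likely to skip a similar eleventh. We model this with random coefficients, as in mixed logit [14], and ask:

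*How much of the exponential decay in $K$ can be kept without a common user parameter?*

Earlier work on diverse users does not address this scale. Ranked bandits [16] compete with a $1-1/e$ fraction of the optimal reward. Best-of-$K$ bandits [18] concern identification of the best set. Clustered cascading bandits [11] observe the user's identity, and the latent-heterogeneity model of [4] selects a single action.

**Table 1.** Regret for fixed $d\geq 2$ and fixed $[a,b]$, omitting polynomial factors in $K$ and $\log T$.

| Result | Users | Horizon | Regret |
|---|---|---|---|
| Any policy (upper bound) | either | all | $b^KT$ |
| UCB-CLB [5] (upper bound, $b=\bar p$)* | identical | all | $b^K\sqrt T$ |
| **This work** (both bounds) | heterogeneous | all | $e^{o(K)}\min_r r^KT^{1-\omega(r)/2}$ |
| **This work** (both bounds) | heterogeneous | $T\ge e^{\tau_cK}$ | $b^{K/2}\sqrt T$ |
| **This work** (both bounds) | heterogeneous | $T\le e^K$ | $b^KT\,e^{-\Theta(\log^2T/K)}$ |

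\*The theorem in [5] assumes $d\ge K$. Padding the features with zeros gives the stated form.

Our contributions are the following.

- We prove a lower bound for all large $K$, every horizon and every $d\ge2$ (Theorem 5.4). It shows that the rate of [5] does not extend to heterogeneous users, even when their parameters lie in a set of arbitrarily small fixed diameter.
- For fixed $d$, we match its exponent with an optimistic algorithm that handles arbitrary feature sequences and any number of arms (Theorem 5.3).
- For fixed $d\ge 2$, we find the sharp cascade length $\alpha^*\log T$ above which the minimax regret vanishes (Corollary 5.5).

## 2 Dependence on a Common User Parameter

Consider a list of $K$ copies of one item, and let $p$ be the probability that a given user skips it. A random user passes position $j$ with probability $\mathbb E\,p^j$, and the agent's loss is $\mathbb E\,p^K$.

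If users are identical, the first position reveals $p$ to accuracy $T^{-1/2}$. The loss is then known to accuracy $Kb^{K-1}T^{-1/2}$, which explains the rate in [5].

If users differ, the first moment no longer determines the $K$-th. Direct counting estimates the $j$-th moment to accuracy $b^{j/2}T^{-1/2}$. The agent can use this at $j=K$, or it can extrapolate from lower moments, using the fact that $p\in[a,b]$. We show that the best combination is governed by the harmonic measure of the disc of radius $\sqrt b$ slit along $[a,b]$. We also show that, in fixed dimension, lists of distinct items are no harder on the exponential scale.

## 3 Preliminaries

### 3.1 Notation

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. Put $\sigma_0(z)=1/(1+e^z)$ and $p(x,\theta)=\sigma_0(x^\top\theta)$. For a signed measure $\nu$ on $\mathbb R$, let $\|\nu\|$ be the total mass of $|\nu|$ and let $m_j(\nu)=\int z^j\,d\nu$.

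Fix $\sigma_0(1)\le a<b\le\sigma_0(-1)$. Positive constants $c,C,K_0$, and those implicit in $\asymp$, depend only on $a,b,d$ and may change between occurrences. **Throughout, $K\ge K_0$.**

### 3.2 Problem Setting

An instance consists of a distribution $\mu^*$ on $\mathbb B$ and arbitrary features $x_{t,i}\in\mathbb B$ for rounds $t\le T$ and arms $i\le N$, where $N\ge K$.

In round $t$ the agent sees that round's features and displays $K$ distinct arms. We identify this cascade with its list of features $S_t$. A fresh parameter $\theta_t\sim\mu^*$ is drawn and is not revealed. Given $\theta_t$, the user skips each item $x$ independently with probability $p(x,\theta_t)$. The agent observes the position of the first click, or that there was none.

The probability that every item of a list $A$ is skipped is
$$L_\mu(A)=\int\prod_{x\in A}p(x,\theta)\,d\mu(\theta).$$
The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big(L_{\mu^*}(S_t)-\min_S L_{\mu^*}(S)\Big),$$
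where $S$ ranges over the cascades available in round $t$. The benchmark knows $\mu^*$ but not $\theta_t$. A point mass $\mu^*$ gives the model of [5].

**Assumption 3.1.** For all $t,i$ and all $\theta\in\operatorname{supp}\mu^*$, we have $p(x_{t,i},\theta)\in[a,b]$.

For the *default interval* $[\sigma_0(1),\sigma_0(-1)]$ this holds automatically. Its endpoints are the constants $\underline p,\bar p$ of [5] for a unit-norm parameter.

The agent knows $a,b,T$. We write $\mathfrak R(K,T)$ for the minimax regret over instances satisfying Assumption 3.1.

## 4 Algorithm

Our algorithm, UCB with Random Prefixes (UCB-RP), has three components. It forecasts whether the user will skip a prefix of the list, selects the items optimistically, and draws the prefix at random.

### 4.1 Online Forecasting

Set $\varepsilon=b^{K/2}/T$. The following approximation is proved in Appendix B.

**Lemma 4.1.** There are $D\le C(K+\log T)^d$ and vectors $\phi(A),w_\mu\in[-1,1]^D$ such that $|L_\mu(A)-\phi(A)^\top w_\mu|\le\varepsilon$ for every finite list $A$ in $\mathbb B$ and every distribution $\mu$ on $\mathbb B$.

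Let $\mathcal W$ be an $\varepsilon/D$-net of $[-1,1]^D$ in the maximum norm, of size at most $(3D/\varepsilon)^D$. For $w\in\mathcal W$ put
$$q_w(A)=\frac{\operatorname{clip}_{[0,1]}(\phi(A)^\top w)+2\varepsilon}{1+4\varepsilon}.$$
In round $t$ the algorithm designates a prefix $A_t$. It records $Y_t=1$ if no item of $A_t$ is clicked, and $Y_t=0$ otherwise. The forecast $\hat y_t$ is the posterior mean of $q_w(A_t)$ given the earlier rounds, under the uniform prior on $\mathcal W$ and the model $Y_s\sim\mathrm{Bernoulli}(q_w(A_s))$.

### 4.2 Optimistic Cascade Selection

Let $\Theta_t$ be the set of $\theta\in\mathbb B$ with $p(x_{s,i},\theta)\in[a,b]$ for all $s\le t$ and all $i$. The confidence set $\mathcal M_t$ consists of the distributions $\mu$ on $\Theta_t$ satisfying
$$\sum_{s<t}\Big(\sqrt{\hat y_s}-\sqrt{L_\mu(A_s)}\Big)^2\le\beta:=D\log(3D/\varepsilon)+4+2\log T.\tag{1}$$
If none satisfies (1), we let $\mathcal M_t$ contain all distributions on $\Theta_t$. In both cases $\mathcal M_t$ is weakly compact.

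### 4.3 Random Prefix Exposure

A partition $\mathcal P$ of $\mathbb B$ splits a cascade $S$ into nonempty groups $S^1,\dots,S^M$ of sizes $k_1,\dots,k_M$. Independently for each group $g$, draw $j_g$ uniformly from $\{0,\dots,k_g\}$ and then a uniform $j_g$-subset of $S^g$. The union of these subsets is the *random prefix* of $S$.

> **Algorithm 1: UCB-RP.** Input: a partition $\mathcal P$. For $t=1,\dots,T$:
> 1. Choose $(S_t,\mu_t)$ minimizing $L_\mu(S)$ over the available cascades $S$ and $\mu\in\mathcal M_t$.
> 2. Draw a random prefix $A_t$ of $S_t$ and compute $\hat y_t$.
> 3. Display $A_t$ followed by the rest of $S_t$, and record $Y_t$.

## 5 Regret Analysis

### 5.1 The Rate Function

Let $Q(z)=(z-a)(z-b)(1-z)(b/a-z)$. For $b\le r\le\sqrt b$ define
$$\omega(r)=\frac1I\int_b^r\frac{dz}{\sqrt{Q(z)}},\qquad I=\int_b^{\sqrt b}\frac{dz}{\sqrt{Q(z)}}.\tag{2}$$
The function $\omega$ increases from $0$ to $1$. Our rate is
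$$\Phi(K,T)=\min_{b\le r\le\sqrt b}r^K\,T^{1-\omega(r)/2}.$$
The endpoint $r=b$ gives the trivial bound $b^KT$, and $r=\sqrt b$ gives $b^{K/2}\sqrt T$.

### 5.2 Confidence Set

For two distributions, define the normalized discrepancy
$$e_{\mu,\mu'}(A)=b^{-|A|/2}\big(L_\mu(A)-L_{\mu'}(A)\big).$$

**Proposition 5.1.** Under Assumption 3.1, with probability at least $1-1/T$ we have $\mu^*\in\mathcal M_t$ for all $t\le T$. Moreover,
$$\mathbb E\sum_{t=1}^Te_{\mu^*,\mu_t}(A_t)^2\le C(K+\log T)^{2d+2}.$$

The next result converts accuracy on a random prefix into accuracy on the whole cascade.

**Proposition 5.2 (Extrapolation).** Let $S$ be a cascade with $M$ groups and random prefix $A$. Let $\mu,\mu'$ be distributions on $\mathbb B$ with $p(x,\theta)\in[a,b]$ for all $x\in S$ and all $\theta$ in their supports. Put
$$\Delta=|L_\mu(S)-L_{\mu'}(S)|,\qquad\delta=\big(\mathbb E\,e_{\mu,\mu'}(A)^2\big)^{1/2}.$$

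(a) If every group has diameter at most $\rho\in(0,1]$, then $\Delta\le K^{CM}e^{CK\sqrt\rho}\,r^K\delta^{\omega(r)}$ for all $r\in[b,\sqrt b]$.

(b) If $M=1$, then $\Delta\le(K+1)b^{K/2}\delta$.

(c) If $M=1$, then $\Delta\le b^K\big(CKe^{Cn}\delta+4e^{-n^2/(2K)}\big)$ for all $n\in[0,K]$.

### 5.3 Regret Upper Bound

**Theorem 5.3 (Regret of UCB-RP).** Fix $d$, and suppose Assumption 3.1 holds and $K\ge K_0$.

(i) If $\mathcal P$ is a grid of cubes of diameter $K^{-2/(2d+1)}$, then for all $T\ge1$,
$$\mathcal R(T)\le\exp\big(CK^{2d/(2d+1)}\log K\big)\,\log^{d+1}(2T)\;\Phi(K,T).$$

(ii) If $\mathcal P=\{\mathbb B\}$, then $\mathcal R(T)\le CK(K+\log T)^{d+1}b^{K/2}\sqrt T$ for all $T\ge1$. For $T\le e^K$ we also have $\mathcal R(T)\le Cb^KT\,e^{-c\log^2T/K}$.

**Discussion of Theorem 5.3.** The number of arms does not appear. Part (i) attains the optimal exponent throughout. Part (ii) removes the subexponential overhead at long and at short horizons. The proof is in Appendix C.

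### 5.4 Regret Lower Bound

**Theorem 5.4.** Let $d\ge2$, $K\ge K_0$, $N\ge K+1$ and $T\ge1$. There are two instances satisfying Assumption 3.1 such that every policy has
$$\mathcal R(T)\ge K^{-C}\,\Phi(K,T)$$
on one of them. The instances share the same time-invariant features, which take only two values. Here $C$ and $K_0$ depend only on $a,b$.

The proof is in Appendix D. The two theorems have the following consequences, derived in Appendix E.

**Corollary 5.5.** Fix $d\ge2$ and $[a,b]$, and let $K\ge K_0$. Put
$$\tau_c=\frac{2}{\sqrt b\,\omega'(\sqrt b)},\qquad\alpha^*=\min_{b\le r\le\sqrt b}\frac{1-\omega(r)/2}{\log(1/r)}.$$

(a) *Long horizons.* For $T\ge e^{\tau_cK}$, $\mathfrak R(K,T)$ equals $b^{K/2}\sqrt T$ up to polynomial factors in $K$ and $\log T$. For $T=\lceil e^{\tau K}\rceil$ with fixed $0<\tau<\tau_c$, it is smaller than $b^{K/2}\sqrt T$ by an exponential factor as $K\to\infty$.

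(b) *Short horizons.* For $T\le e^K$,
$$K^{-C}e^{-C\log^2T/K}\le\frac{\mathfrak R(K,T)}{b^KT}\le Ce^{-c\log^2T/K}.$$

(c) *Critical length.* Let $K=\lceil\alpha\log T\rceil$ with fixed $\alpha>0$, and let $T\to\infty$. Then $\mathfrak R(K,T)\to\infty$ if $\alpha<\alpha^*$, and $\mathfrak R(K,T)\to0$ if $\alpha>\alpha^*$. Moreover,
$$\frac1{2\log(1/b)}<\alpha^*<\frac1{\log(1/b)}.$$

**Remark 1 (Comparison to Choi et al. [5]).** Take $b=\sigma_0(-1)$. The hard populations have diameter at most $\sigma_0^{-1}(a)-\sigma_0^{-1}(b)+O(K^{-2})$, which is as small as we wish when $a$ is close to $b$ and $K$ is large. The exponent is still halved at long horizons, although $\tau_c$ and the constants depend on $a$.

Learning also starts much later. For any sufficiently large fixed $m$, part (b) shows that the first horizon at which one can beat the trivial bound by a factor $K^m$ is $\exp(\Theta(\sqrt{K\log K}))$. With identical users, polynomially many rounds suffice.

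**Remark 2 (Comparison to extrapolation theory).** The duality between two-point lower bounds and estimation of a linear functional goes back to Donoho and Liu [8]. Polyanskiy and Wu [15] combine it with complex analysis for population recovery and unseen-species problems, and our one-variable analysis follows that approach. Related exponents govern analytic extrapolation [3, 7, 23]. The $\sqrt K$ scale is familiar from approximate inclusion–exclusion [12]. The additional work here is to solve the moment problem created by cascade feedback, extend the solution to products of distinct items, and attain it online.

## 6 Numerical Illustration

For the default interval, $a\approx0.269$ and $b\approx0.731$. Simpson's rule applied to (2), after substituting $z=b+y^2$, gives $\tau_c\approx0.49$ and $\alpha^*\approx2.80$. These approximations are not used in any proof.

With identical users, the bound of [5] vanishes once $K/\log T$ exceeds about $1.60$. The regret of an arbitrary policy vanishes once it exceeds about $3.19$. Hidden heterogeneity therefore removes roughly three quarters of the saving in cascade length guaranteed by [5].

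## 7 Conclusion

In fixed dimension, we have determined the exact exponential decay of regret in the cascade length under hidden user heterogeneity. The base $b$ obtained for identical users becomes $\sqrt b$ at long horizons, and an elliptic integral describes the transition.

The upper bound has two limitations. UCB-RP is not claimed to be computationally efficient, and we have not optimized the dependence on $d$. We do not know whether the same exponent holds when $d$ grows with $K$.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] J. Bergh, J. Löfström. *Interpolation Spaces*. Springer, 1976.

[3] H. J. Brown, Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

[4] E. Chen, X. Chen, W. Jing, X. Liu. High-dimensional linear bandits under stochastic latent heterogeneity. arXiv:2502.00423.

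[5] H. Choi, J. Lee, M. Oh. True impact of cascade length in contextual cascading bandits. NeurIPS, 2025.

[6] H. Choi, R. Udwani, M. Oh. Cascading contextual assortment bandits. NeurIPS, 2023.

[7] L. Demanet, A. Townsend. Stable extrapolation of analytic functions. arXiv:1605.09601.

[8] D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

[9] B. Kveton, C. Szepesvári, Z. Wen, A. Ashkan. Cascading bandits: Learning to rank in the cascade model. ICML, 2015.

[10] S. Li, B. Wang, S. Zhang, W. Chen. Contextual combinatorial cascading bandits. ICML, 2016.

[11] S. Li, S. Zhang. Online clustering of contextual cascading bandits. AAAI, 2018.

[12] N. Linial, N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

[13] X. Liu, X. Dai, X. Wang, M. Hajiesmaili, J. Lui. Combinatorial logistic bandits. arXiv:2410.17075.

[14] D. McFadden, K. Train. Mixed MNL models for discrete response. *Journal of Applied Econometrics*, 2000.

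[15] Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[16] F. Radlinski, R. Kleinberg, T. Joachims. Learning diverse rankings with multi-armed bandits. ICML, 2008.

[17] S. Sachdeva, N. Vishnoi. Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 2014.

[18] M. Simchowitz, K. Jamieson, B. Recht. Best-of-K bandits. COLT, 2016.

[19] D. Vial, S. Sanghavi, S. Shakkottai, R. Srikant. Minimax regret for cascading bandits. NeurIPS, 2022.

[20] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

[21] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS, 2012.

[22] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

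[23] Extrapolation beyond overlap: Minimax risk and model sensitivity. arXiv:2612.45279.

## A Properties of the Rate Function

Put $s_1=\log(1/\sqrt b)$ and $s_2=\log(\sqrt b/a)>s_1$. On the strip $|\operatorname{Re}s|<s_1$, define $G$ by $G(0)=0$ and
$$G'(s)=\frac1{2\sqrt b\,I}(\cosh s_1-\cosh s)^{-1/2}(\cosh s_2-\cosh s)^{-1/2}.$$
Both brackets have positive real part, and we take principal roots. For $z=\sqrt b\,e^{-s}$,
$$Q(z)=4bz^2(\cosh s_1-\cosh s)(\cosh s_2-\cosh s).$$
Hence $\omega(\sqrt b\,e^{-s})=1-G(s)$ on $[0,s_1]$, and $\tau_c=2/G'(0)$.

Let $0\le s<s_1$, $u=s_1-s$ and $y\in\mathbb R$. We have $|\cosh s_1-\cosh(s+iy)|\ge\cosh s_1-\cosh s\asymp u$. The formula for $G'$ therefore gives
$$1-G(s)\asymp u^{1/2},\quad G'(s)\asymp u^{-1/2},\quad G''(s)\asymp s\,u^{-3/2},\quad|G'''(s+iy)|\le Cu^{-5/2}.\tag{3}$$
In particular, $G$ is convex on $[0,s_1]$. For $r=\sqrt b\,e^{-s}$ and $\delta=e^{-\lambda}$,
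$$r^k\delta^{\omega(r)}=b^{k/2}\delta\,e^{\lambda G(s)-ks}=b^k\,e^{ku-\lambda(1-G(s))}.\tag{4}$$

**Lemma A.1.** There are a constant $\ell>0$ and a nonvanishing analytic function $\Psi$ on $\{|z|<1\}\setminus[a,b]$ with $\Psi(\sqrt b\,e^{-s})=e^{\ell(1-G(s))}$ on the strip. Extend $\omega$ harmonically by $\omega=\ell^{-1}\log|\Psi|$. Then:

(i) $\omega=1$ on $|z|=\sqrt b$.

(ii) $\Psi$ has continuous, mutually conjugate boundary values of modulus one on the two sides of $[a,b]$. For $|z|\le\sqrt b$ we have $|\omega(z)|\le C\sqrt{\operatorname{dist}(z,[a,b])}$.

(iii) For $0\le s<s_1$, the function $y\mapsto\operatorname{Re}G(s+iy)$ is even and is nonincreasing on $[0,\pi]$. In particular, $\omega(z)\ge\omega(|z|)$ for $b<|z|\le\sqrt b$.

*Proof.* On the slit disc, $\sqrt Q$ has an analytic branch that is positive on $(b,1)$. Its boundary values on $(a,b)$ are purely imaginary. The integral of $Q^{-1/2}$ around the slit is $\pm2iI'$, where $I'=\int_a^b|Q|^{-1/2}$. Thus
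$$\Psi(z)=\exp\Big(\frac\pi{I'}\int_b^zQ^{-1/2}\Big)$$
is single-valued. With $\ell=\pi I/I'$, the stated identity holds for real $s$, and so throughout the strip. Since $G$ is imaginary on the imaginary axis, (i) follows.

The function $\Psi$ is real on $(b,1)$, so $\Psi(\bar z)=\overline{\Psi(z)}$. The real part of the primitive vanishes on both sides of the slit. For $|z|\le\sqrt b$ we have $|Q(z)|\ge c\operatorname{dist}(z,[a,b])$. Integrating from the nearest point of the slit proves (ii).

For $s\ge0$ and $y\in[0,\pi]$, both brackets in $G'(s+iy)$ have argument in $(-\pi/2,0]$. Hence $\partial_y\operatorname{Re}G(s+iy)=-\operatorname{Im}G'(s+iy)\le0$. Evenness follows from $G(\bar s)=\overline{G(s)}$. ∎

## B Confidence Set

### B.1 Proof of Lemma 4.1

We have $|\sigma_0(z)|\le1$ when $|\operatorname{Im}z|\le\pi/2$. So $\theta\mapsto\prod_{x\in A}p(x,\theta)$ is analytic and bounded by one on every polydisc with real centre and radius $d^{-1/2}$.

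Cover $\mathbb B$ by $C$ disjoint cubes of side $d^{-1/2}$. On the cube with centre $\theta_0$, expand the product in the variables $\sqrt d(\theta-\theta_0)\in[-\frac12,\frac12]^d$. By Cauchy's estimate, the coefficients lie in $[-1,1]$. Dropping the monomials in which some exponent is at least $n$ costs at most $d2^{d-n}$.

Take $n=\lceil\log_2(d2^d/\varepsilon)\rceil$. Let $\phi(A)$ list the retained coefficients, and let $w_\mu$ list the $\mu$-integrals of the corresponding monomials over their cubes. ∎

### B.2 Proof of Proposition 5.1

We combine an online-to-confidence-set conversion [21] with a standard exponential inequality for the Hellinger distance [20].

Write $L_t=L_{\mu^*}(A_t)$. Let $\Lambda_t$ be the forecast probability of the observed $Y_t$ divided by its true conditional probability. Some $w\in\mathcal W$ satisfies $|\phi(A)^\top w-L_{\mu^*}(A)|\le2\varepsilon$ for all $A$. This $w$ gives each outcome at least $(1+4\varepsilon)^{-1}$ times its true probability. The product of the forecast probabilities is the average likelihood over $\mathcal W$, so $\prod_t\Lambda_t\ge e^{-4}/|\mathcal W|$.

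Conditionally on the past and on $A_t$,
$$\mathbb E\sqrt{\Lambda_t}=\sqrt{\hat y_tL_t}+\sqrt{(1-\hat y_t)(1-L_t)}\le\exp\Big(-\tfrac12\big(\sqrt{\hat y_t}-\sqrt{L_t}\big)^2\Big).$$
Thus $\prod_t\sqrt{\Lambda_t}\exp\big(\frac12(\sqrt{\hat y_t}-\sqrt{L_t})^2\big)$ has mean at most one. By Markov's inequality, the event
$$\mathcal E=\Big\{\sum_{t\le T}\big(\sqrt{\hat y_t}-\sqrt{L_t}\big)^2\le\beta\Big\}$$
has probability at least $1-1/T$. On $\mathcal E$, both $\mu^*$ and $\mu_t$ satisfy (1) for every $t$.

Abbreviate $e_t=e_{\mu^*,\mu_t}$. For $s\le t$, both $L_{\mu^*}(A_s)$ and $L_{\mu_t}(A_s)$ lie in $[0,b^{|A_s|}]$. Hence
$$|e_t(A_s)|\le\min\Big\{1,\ 2\Big|\sqrt{L_{\mu^*}(A_s)}-\sqrt{L_{\mu_t}(A_s)}\Big|\Big\}.$$
On $\mathcal E$ this gives $\sum_{s<t}e_t(A_s)^2\le16\beta$.

Put $\varphi_s=b^{-|A_s|/2}\phi(A_s)$, $v_t=w_{\mu^*}-w_{\mu_t}$ and $V_t=I_D+\sum_{s<t}\varphi_s\varphi_s^\top$. Then $|e_t(A_s)-\varphi_s^\top v_t|\le2/T$. On $\mathcal E$ we obtain $\|v_t\|_{V_t}^2\le4D+32\beta+8\le C\beta$, and therefore
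$$e_t(A_t)^2\le C\beta\min\big\{1,\|\varphi_t\|^2_{V_t^{-1}}\big\}+8/T^2.$$
The elliptical potential lemma [1, Lemma 11] states that
$$\sum_{t\le T}\min\big\{1,\|\varphi_t\|_{V_t^{-1}}^2\big\}\le2D\log\big(1+T\max_t\|\varphi_t\|^2/D\big).$$
Here $\|\varphi_t\|^2\le Db^{-K}$, so $\sum_te_t(A_t)^2\le C(K+\log T)^{2d+2}$ on $\mathcal E$. The complement of $\mathcal E$ adds at most one to the expectation. ∎

## C Regret Upper Bound of UCB-RP

### C.1 Proof of Theorem 5.3

Let $\Delta_t$ and $\delta_t$ be the quantities of Proposition 5.2 for $(S_t,\mu^*,\mu_t)$. When $\mu^*\in\mathcal M_t$, optimism bounds the regret of round $t$ by $\Delta_t$. That regret is always at most $b^K$. Proposition 5.1 therefore gives
$$\mathcal R(T)\le b^K+\mathbb E\sum_t\Delta_t,\qquad\frac1T\,\mathbb E\sum_t\delta_t\le\frac{C(K+\log T)^{d+1}}{\sqrt T}.\tag{5}$$

For (i), take $\rho=K^{-2/(2d+1)}$. Both $M$ and $K\sqrt\rho$ are then at most $CK^{2d/(2d+1)}$. Apply Proposition 5.2(a) at the $r$ attaining $\Phi$, and use Jensen's inequality for $\delta\mapsto\delta^{\omega(r)}$. Since $b^K\le\Phi$, the claim follows from (5).

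The first bound of (ii) follows from (5) and Proposition 5.2(b).

For the second, the trivial bound $b^KT$ suffices when $\log T\le\sqrt K$. Otherwise apply Proposition 5.2(c) with $n=c\log T$, where $c\le1$ is chosen so that $e^{Cn}\le T^{1/4}$. This gives
$$\mathcal R(T)\le b^KT\big(CK^{d+2}T^{-1/4}+4e^{-c\log^2T/K}\big).$$
For $\sqrt K\le\log T\le K$ we have $K^{d+2}T^{-1/4}\le CT^{-1/8}\le Ce^{-\log^2T/(8K)}$. ∎

### C.2 Approximation in One Variable

For a polynomial $P=\sum_jc_jz^j$, put
$$\|P\|_0=\max_{[a,b]}|P|,\qquad\|P\|_1=\sum_j|c_j|b^{j/2}.$$

**Lemma C.1.** Let $1\le k\le K$, $r\in[b,\sqrt b]$ and $\delta\in(0,1]$. Some real polynomial $P$ of degree at most $k$ satisfies
$$\|z^k-P\|_0+\delta\|P\|_1\le CK^3r^k\delta^{\omega(r)}.$$
If $\log(1/\delta)\ge K/G'(0)$, one may take $P=z^k$.

*Proof.* The last assertion follows from (4) and $G(s)\ge G'(0)s$. The choice $P=z^k$ also works for $r\ge\sqrt b-1/K$. Since $\omega$ increases, the case $r<b+1/K$ follows from the case $r=b+1/K$. So assume $\delta\ge e^{-CK}$ and $b+1/K\le r\le\sqrt b-1/K$.

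Write $\|z^k-P\|_0$ as the maximum of $\int(z^k-P)\,d\nu$ over signed measures on $[a,b]$ with $\|\nu\|\le1$. These form a convex, weak-* compact set. By the minimax theorem, the infimum over $P$ of the left side of the claim equals
$$\sup\big\{m_k(\nu):\|\nu\|\le1,\ |m_j(\nu)|\le\delta b^{j/2}\text{ for }0\le j\le k\big\}.$$
Fix such a $\nu$, and put
$$\delta'=\min\Big\{1,\ \delta+\sum_{j\ge0}|m_j|b^{-j/2}\Big\}\ge\delta,\qquad F(z)=\int\frac{d\nu(p)}{z-p}.$$
For $|z|>b$ we have $F(z)=\sum_jm_jz^{-j-1}$. Since $|m_j|\le b^j$, the sum defining $\delta'$ is at most $C$, and so $|F|\le C\delta'$ on $|z|=\sqrt b$. At distance $K^{-2}$ from $[a,b]$ we have $|F|\le K^2$, and Lemma A.1(ii) gives $(\delta')^{-\omega}\le C$.

Apply the maximum principle to the subharmonic function $\log|F|-\omega\log\delta'$ between these two curves. It gives $|F|\le CK^2(\delta')^\omega$ there. Cauchy's formula on $|z|=r$ and Lemma A.1(iii) yield
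$$|m_j|\le CK^2r^j(\delta')^{\omega(r)}\quad\text{for all }j\ge0.\tag{6}$$
Using the constraints for $j\le k$ and (6) for $j>k$,
$$\delta'\le(k+2)\delta+CK^3(r/\sqrt b)^k(\delta')^{\omega(r)}.$$
If $\delta'\le2(k+2)\delta$, then (6) at $j=k$ proves the claim. Otherwise
$$\delta^{1-\omega(r)}\le(\delta')^{1-\omega(r)}\le CK^3(r/\sqrt b)^k,$$
and the claim follows from $|m_k|\le\delta b^{k/2}$. ∎

### C.3 Proof of Proposition 5.2

Bernstein's lemma [22, §5.5] states that a polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ is bounded by $|w+\sqrt{w^2-1}|^k$ at $w\in\mathbb C$, taking the branch of modulus at least one. After rescaling, every $U$ of degree at most $k$ satisfies
$$|U(z)|\le\|U\|_0\exp\big(Ck\sqrt{\operatorname{dist}(z,[a,b])}\big).\tag{7}$$

Let $\tilde U(p_1,\dots,p_k)$ be the unique symmetric multi-affine polynomial with $\tilde U(z,\dots,z)=U(z)$. By uniqueness, for every $z_0$,
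$$\tilde U(p)=\sum_{j=0}^k\frac{U^{(j)}(z_0)}{j!}\binom kj^{-1}\sum_{|B|=j}\prod_{i\in B}(p_i-z_0).\tag{8}$$
For polynomials $U_g$ of degree at most $k_g$, define the multilinear form
$$J(U_1,\dots,U_M)=\int\prod_g\tilde U_g\big((p(x,\theta))_{x\in S^g}\big)\,d(\mu-\mu')(\theta).$$
Then $\Delta=|J(z^{k_1},\dots,z^{k_M})|$. Taking $z_0=0$ in (8) gives
$$J(z^{j_1},\dots,z^{j_M})=b^{\sum_gj_g/2}\,\mathbb E\big[e_{\mu,\mu'}(A)\mid j_1,\dots,j_M\big].$$
Each tuple $(j_g)$ has probability at least $(K+1)^{-M}$, so
$$|J(U_1,\dots,U_M)|\le(K+1)^M\delta\prod_g\|U_g\|_1.\tag{9}$$
This proves **(b)**.

**(a)** Within a group, the values $p(x,\theta)$ differ by at most $\rho$. Apply (8) with $z_0=p_1$, Cauchy's estimate on the disc of radius $2\rho$, and (7). This gives $|\tilde U_g|\le2e^{Ck_g\sqrt\rho}\|U_g\|_0$, and hence
$$|J(U_1,\dots,U_M)|\le2^{M+1}e^{CK\sqrt\rho}\prod_g\|U_g\|_0.\tag{10}$$

We now decompose each monomial as in the $J$-method of real interpolation [2]. Write $\omega=\omega(r)$ and $n_0=\lceil K/G'(0)\rceil$. For $0\le n\le n_0$, let $P_n$ be the polynomial of Lemma C.1 at accuracy $e^{-n}$, with $P_{n_0}=z^k$. Put $P_{-1}=0$ and $R_n=P_n-P_{n-1}$. Then $z^k=\sum_{n=0}^{n_0}R_n$, with
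$$\|R_n\|_0\le CK^3r^ke^{-n\omega},\qquad\|R_n\|_1\le CK^3r^ke^{n(1-\omega)}.$$
In particular, $\|R_n\|_0^{1-\omega}\|R_n\|_1^\omega\le CK^3r^k$ for every $n$.

Expand each argument of $J(z^{k_1},\dots,z^{k_M})$ in this way. Bound each of the $(n_0+1)^M$ terms by the geometric mean of (10) and (9), with weights $1-\omega$ and $\omega$. Each term is at most $K^{CM}e^{CK\sqrt\rho}r^K\delta^\omega$, and (a) follows.

**(c)** We use a random-walk expansion in Chebyshev polynomials $\mathsf T_j$, as in [17]. Given $p_1,\dots,p_K\in[a,b]$, let $Z$ be a sum of independent Bernoulli variables with means $(b-p_i)/(b-a)$. Then $\prod_ip_i=b^K\,\mathbb E(a/b)^Z$.

Let $h=\frac K2\log(b/a)$, which is at most $K/2$. Let $V$ be the difference of two independent Poisson variables of mean $h/2$. Since $\mathbb E\cos(Vy)=e^{h(\cos y-1)}$,
$$\prod_ip_i=b^K\sum_{j\ge0}\mathbb P(|V|=j)\,\mathbb E\,\mathsf T_j(1-2Z/K).$$
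As a function of $p$, the expectation $\mathbb E\,\mathsf T_j(1-2Z/K)$ is symmetric, multi-affine and of degree at most $j$. It is bounded by one on $[a,b]^K$. It therefore equals $\tilde U$ for some $U$ of degree at most $\min\{j,K\}$ with $\|U\|_0\le1$.

Applying (7) on the unit circle gives $\|U\|_1\le Ce^{Cj}$. By (9), $|J(U)|\le\min\{2,CKe^{Cj}\delta\}$. Finally, $\mathbb Ee^{yV}\le e^{Ky^2/2}$ for $|y|\le1$, so $\mathbb P(|V|>n)\le2e^{-n^2/(2K)}$ for $n\le K$. Splitting the sum at $j=n$ proves (c). ∎

## D Regret Lower Bound

In this appendix, constants depend only on $a,b$. Put
$$W(\delta)=\min_{b\le r\le\sqrt b}r^K\delta^{\omega(r)},$$
so that $\Phi(K,T)=T\,W(T^{-1/2})$.

### D.1 A Signed Measure with Small Moments

Let $\psi(z)=(1-K^{-3})z+K^{-3}(a+b)/2$. This map shrinks $[a,b]$ slightly, which will leave room for the norm constraint on $\theta$.

**Lemma D.1.** For every $\delta\in(0,1]$ there is a signed measure $\nu$ on $\psi([a,b])$ with
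$$\|\nu\|\le1,\qquad|m_j(\nu)|\le\delta b^{j/2}\ \text{ for all }j\ge0,\qquad m_{K-1}(\nu)\ge K^{-C}W(\delta).$$

*Proof.* Write $\delta=e^{-\lambda}$.

**1. Construction.** First let $\lambda$ be a positive multiple of $\ell$. Put $F=\Psi^{-\lambda/\ell}$, so that $|F|=\delta^\omega$. Let $\nu_0$ have density $-\pi^{-1}\operatorname{Im}F(x+i0)$ on $[a,b]$. Lemma A.1(ii) gives $\|\nu_0\|\le1$. Shrinking the contour onto the slit shows that, for every polynomial $P$,
$$\int P\,d\nu_0=\frac1{2\pi i}\oint_{|z|=r}P(z)F(z)\,dz\qquad(b<r<1).\tag{11}$$
Let $\nu$ be the image of $\nu_0$ under $\psi$. On $|z|=\sqrt b$ we have $|\psi|\le\sqrt b$ and $|F|=\delta$. Taking $P=\psi^j$ gives $|m_j(\nu)|\le\delta b^{j/2}$.

**2. Saddle point.** For a large constant $B$, put
$$s_-=(B\log K/K)^{1/3},\qquad s_+=s_1-B\log K/K.$$
Suppose in addition that $\lambda G'(s)=K$ for some $s\in[s_-,s_+]$. Put $r=\sqrt b\,e^{-s}$ and $u=s_1-s$. By (4) and convexity, $r^KF(r)=W(\delta)$. Then (11) gives
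$$m_{K-1}(\nu_0)=\frac{W(\delta)}{2\pi}\int_{-\pi}^\pi e^{g(y)}dy,\qquad g(y)=\lambda\big(G(s+iy)-G(s)\big)-iKy.$$
By (3), $\lambda\asymp K\sqrt u$ and $v^2:=\lambda G''(s)\asymp Ks/u\le CK^2$. Taylor's theorem gives
$$|g(y)+v^2y^2/2|\le w|y|^3/6,\qquad w=CKu^{-2}.$$
Enlarge the constant in $w$ so that $y_0=v^2/w\le\pi$. Set $\zeta=v^2y_0^2=v^6/w^2$. Then $\zeta\asymp Ks^3u$, so $\zeta\ge cB\log K$ with $c$ independent of $B$.

For $|y|\le y_0$ we have $\operatorname{Re}g(y)\le-v^2y^2/3$ and
$$\big|e^{g(y)}-e^{-v^2y^2/2}\big|\le w|y|^3e^{-v^2y^2/3}.$$
For $y_0\le|y|\le\pi$, Lemma A.1(iii) gives $|e^{g(y)}|\le e^{-\zeta/3}$. Therefore
$$\Big|v\int_{-\pi}^\pi e^{g(y)}dy-\sqrt{2\pi}\Big|\le C\big(\zeta^{-1/2}+Ke^{-\zeta/3}\big).$$
The right side is at most one for suitable $B$ and $K\ge K_0$. Thus $m_{K-1}(\nu_0)\ge cW(\delta)/K$.

On $|z|=r$ we have $|F|\le F(r)$ and $|\psi(z)^{K-1}-z^{K-1}|\le CK^{-2}r^{K-1}$. By (11), passing from $\nu_0$ to $\nu$ changes this moment by at most $CK^{-2}W(\delta)$. Hence $m_{K-1}(\nu)\ge cW(\delta)/K$ as well.

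**3. Other values of $\delta$.** Let $m^\star(\delta)$ be the supremum of $m_{K-1}(\nu)$ under the support, norm and moment constraints of the lemma. Both $W$ and $m^\star$ are nondecreasing in $\delta$. Both become nonincreasing after division by $\delta$; for $m^\star$, this follows by scaling $\nu$.

Put $\lambda_\pm=K/G'(s_\pm)$. The interval $[\lambda_+,\lambda_-]$ has length of order $K$. Rounding $\lambda$ to a multiple of $\ell$ inside it changes $W$ and $m^\star$ by factors of at most $e^\ell$. So $m^\star\ge cW/K$ throughout this interval.

By (3) and (4), at the two endpoints,
$$\log\frac{W(e^{-\lambda_+})}{b^K}\ge-CK(s_1-s_+)\ge-C\log K,$$
$$\log\frac{W(e^{-\lambda_-})}{b^{K/2}e^{-\lambda_-}}=-\lambda_-\int_0^{s_-}yG''(y)\,dy\ge-CKs_-^3\ge-C\log K.$$
The two monotonicity properties now give $m^\star(\delta)\ge K^{-C}b^K$ for $\lambda\le\lambda_+$, and $m^\star(\delta)\ge K^{-C}b^{K/2}\delta$ for $\lambda\ge\lambda_-$. Since $W(\delta)\le\min\{b^K,b^{K/2}\delta\}$, the lemma follows. ∎

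### D.2 Main Proof of Theorem 5.4

**Features.** Put $\xi=K^{-4}$ and $\gamma=K^{-2}$. We use only the first two coordinates. One arm has feature $x_1=(\cos\gamma,\sin\gamma)$, and the other $N-1\ge K$ arms have feature $x_0=(1,0)$.

For $z\in\psi([a,b])$ and $|z'-z|\le\xi$, define
$$\theta(z,z')=\Big(\sigma_0^{-1}(z),\ \frac{\sigma_0^{-1}(z')-\sigma_0^{-1}(z)\cos\gamma}{\sin\gamma}\Big).$$
This user skips $x_0$ with probability $z$ and $x_1$ with probability $z'$. The first coordinate has modulus at most $1-cK^{-3}$, and the second is $O(K^{-2})$. For $K\ge K_0$ we therefore have $\theta(z,z')\in\mathbb B$ and $z,z'\in[a,b]$.

**Populations.** Take $\nu$ from Lemma D.1 with $\delta=T^{-1/2}$. Let $\chi=d\nu/d|\nu|\in\{\pm1\}$ and $b'=\psi(b)$. Define $\mu_\pm$ as the image of $|\nu|/2$ under
$$z\mapsto\theta\big(z,\ z\pm\xi\chi(z)\big),$$
with the remaining mass, at least $1/2$, placed at $\theta(b',b')$. Both instances satisfy Assumption 3.1.

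A list of $j$ copies of $x_0$ has the same no-click probability $l_j$ under both populations. If a list $A$ of length $j$ contains $x_1$, then
$$L_{\mu_\pm}(A)=l_j\pm\tfrac\xi2\,m_{j-1}(\nu).\tag{12}$$
Put $\Delta=\xi\,m_{K-1}(\nu)/2$. Including $x_1$ costs regret $\Delta$ under $\mu_+$, and omitting it costs $\Delta$ under $\mu_-$.

**Information.** Fix any ordered cascade. Its outcome is the first-click position $j\in\{1,\dots,K+1\}$, where $K+1$ means no click. The atom at $\theta(b',b')$ gives outcome $j$ probability at least $\frac12(1-b)(b')^{j-1}\ge cb^j$ under both populations.

Each outcome probability is either a prefix no-click probability or a difference of two consecutive ones. By (12), its values under $\mu_+$ and $\mu_-$ differ by at most $C\xi\delta b^{j/2}$. The chi-squared divergence of one round, and hence its Kullback–Leibler divergence, is at most $CK\xi^2/T$.

By the chain rule, the two laws of the whole interaction have divergence at most $CK^{-7}$ under any policy. By Pinsker's inequality, their total variation distance is at most $1/2$.

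**Regret.** Let $n\in[0,T]$ count the rounds in which $x_1$ is displayed. Then
$$\mathcal R_+(T)+\mathcal R_-(T)=\Delta\,(\mathbb E_+n+T-\mathbb E_-n)\ge\Delta T/2.$$
One of the two regrets is at least $\Delta T/4\ge K^{-C}\,T\,W(T^{-1/2})=K^{-C}\Phi(K,T)$. ∎

## E Proof of Corollary 5.5

Put $\lambda=\frac12\log T$.

**(a)** By (4),
$$\Phi=b^{K/2}\sqrt T\,\exp\Big(\min_{0\le s\le s_1}\{\lambda G(s)-Ks\}\Big).$$
By convexity, the minimum is zero when $\lambda G'(0)\ge K$, that is, when $T\ge e^{\tau_cK}$. Theorems 5.3(ii) and 5.4 give the first claim. If $\tau<\tau_c$, then $\frac\tau2G(s)-s<0$ for some small fixed $s>0$, and Theorem 5.3(i) gives the second.

**(b)** By (3) and (4),
$$\log\frac{\Phi}{b^KT}\ge\min_{u\ge0}\{Ku-C\lambda\sqrt u\}\ge-C\lambda^2/K.$$
Combine this with Theorems 5.4 and 5.3(ii).

**(c)** Theorems 5.3(i) and 5.4 give $\mathfrak R(K,T)=T^{E(\alpha)+o(1)}$, where
$$E(\alpha)=\min_{b\le r\le\sqrt b}\{1-\omega(r)/2-\alpha\log(1/r)\}.$$
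This is positive for $\alpha<\alpha^*$ and negative for $\alpha>\alpha^*$.

In the ratio defining $\alpha^*$, the numerator is at least $1/2$ and the denominator is at most $\log(1/b)$. The two equalities occur at different endpoints, which proves the strict lower bound on $\alpha^*$. At $r=b$ the ratio equals $1/\log(1/b)$. It is smaller just to the right of $b$ because $\omega(r)\asymp\sqrt{r-b}$, which proves the strict upper bound. ∎
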